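# Distributed Weight Averaging and the Speedup of Particle Filters

Claude

*Autonomous unpublished manuscript*

**Keywords**: particle filter, local exchange, weighted majority, parallel computing, time-uniform convergence

## Abstract

We ask how much a particle filter gains from running on $N$ agents that hold $M$ particles each and talk only to their neighbors. The local exchange filter of Bolić et al. passes $\theta$ particles per round along each link of a ring. It has been open whether this filter converges uniformly in time as $N$ grows with $M$ fixed. We show that it does not, for any strongly mixing model with informative observations. Its largest mean squared error over time has exact order $1/(M\min\{N,\theta,M-\theta\})$.

The analysis rewrites the filter as the arithmetic averaging rule of Distributed Weighted Majority, and it extends to other networks. We characterize the homogeneous networks that allow an $N$-fold speedup with bounded $M$. On a planar grid this speedup requires $M$ of order $\log N$, while in three dimensions a constant suffices.

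## 1. Introduction

A particle filter follows a hidden process by maintaining a population of weighted guesses. A population too large for one machine can be divided among agents, each of which reweights its own guesses and shares information with its neighbors. Can $N$ agents with $M$ particles each perform like one filter with $NM$ particles, however long the data stream runs?

In computing terms, this is a question about speedup. One agent has mean squared error of order $1/M$ at all times. Adding agents does not increase the work of each, so the factor by which the error falls is the speedup obtained. Over a fixed horizon this factor is of order $N$. Over an unbounded horizon, the weight may collect on a few agents. For local exchange on a ring, it was not known whether the error tends to zero at all as $N$ grows.

We answer this question using an idea of Ouyang and Gray (2011). In their DWM-A algorithm, each agent multiplies its weights by local factors and then averages them arithmetically with those of the others. They analyze this rule on the complete graph by trapping the total weight between two bounds. We show that, after a change of variables, a distributed particle filter runs the same rule on its own network, with random factors of mean one. The total weight then controls the filtering error in place of the number of mistakes.

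This gives the exact order of the error of local exchange (Theorem 4.2), a criterion for linear speedup (Corollary 3.3), and a limit on the accuracy of networks laid out in the plane (Corollary 5.1).

### 1.1 Related Work

Local exchange was proposed by Bolić et al. (2005). It is a case of the $\alpha$SMC algorithm of Whiteley et al. (2016), who bounded the error through the effective sample size. Míguez and Vázquez (2016) proved time-uniform convergence as $N\to\infty$ under a hypothesis on the weights, which they checked only numerically.

The closest work is Heine and Whiteley (2017). They proved time-uniform convergence for fixed $N$ and $M\to\infty$. For fixed $M$, they gave examples that exclude the rate $N^{-1/2}$ and a strengthened form of the Míguez–Vázquez hypothesis. Slower rates, and the hypothesis itself, were left undecided. Sen (2022) obtained the Monte Carlo rate when the spectral gap of the network exceeds a threshold set by the model. Our upper bound needs no spectral gap.

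Several of our tools come from the theory of directed polymers:

- second moments and collisions of two walks (Bolthausen, 1989);
- the link between total weight and overlap (Carmona and Hu, 2002; Comets et al., 2003);
- size-biasing and fractional moments (Birkner, 2004; Comets and Vargas, 2006), combined as in Junk and Lacoin (2024);
- linear and multilinear changes of measure (Lacoin, 2010; Berger and Lacoin, 2017), whose free-energy estimates suggest the scales found here;
- the use of Carne's bound under quadratic growth (Cosco et al., 2021).

Those papers treat independent environments on infinite graphs. The factors in a particle filter depend on its whole history, and we need bounds on finite networks that are uniform in time and in $M$. We therefore prove every such estimate that we use.

## 2. Setup and DPF Meta-Algorithm

A hidden Markov chain has initial law $\pi_0$ and kernel $f$. Fixed observations give positive likelihoods $g_t$. The target is the prediction filter, defined by $\pi_{t+1}(\varphi)=\pi_t(g_t\,f\varphi)/\pi_t(g_t)$. Fix a state $x_0$ and put $\nu=f(x_0,\cdot)$. We assume, for all $t,x,y$,

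$$g_t(x)\le\kappa g_t(y),\qquad f(x,\cdot)\le\kappa f(y,\cdot),\qquad \operatorname{Var}_\nu(\log g_t)\ge\sigma^2>0 .$$

The first two conditions are the usual strong mixing assumption. The third says that observations are informative. Lower bounds need some such condition, because constant likelihoods keep all weights equal.

Constants $c,C>0$, including those hidden in $\asymp$, depend only on $\kappa$ and $\sigma$, and on the network constants $\Lambda$ and $D$ where these appear. For a nonnegative vector $w$, we write $|w|$ for its sum and $w(B)$ for its sum over $B$. The norm $\|\cdot\|$ is Euclidean, and $\odot$ is the entrywise product.

The agents are the vertices of a graph with distance $d$. Particle $p$ belongs to agent $[p]$, and $d(p,q)$ means $d([p],[q])$. Communication is described by a doubly stochastic $NM\times NM$ matrix $\alpha$. Rows belonging to one agent are equal, and $\alpha_{pq}=0$ when $d(p,q)>1$.

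> **Algorithm 1: Distributed Particle Filter (DPF)**
>
> Set $W_0^p=1$ and draw $\zeta_0^p\sim\pi_0$ independently. For $t=1,2,\dots$:
>
> 1. **Update:** $\widetilde W^q=W_{t-1}^q\,g_{t-1}(\zeta_{t-1}^q)$.
> 2. **Average:** $W_t^p=\sum_q\alpha_{pq}\widetilde W^q$.
> 3. **Sample**, independently over $p$: $\zeta_t^p\sim\sum_q\alpha_{pq}\widetilde W^q f(\zeta_{t-1}^q,\cdot)/W_t^p$.

The estimate is $\hat\pi_t=\sum_pW_t^p\delta_{\zeta_t^p}/|W_t|$, and $\mathcal F_t$ is the history through round $t$. We measure the error and the concentration of the weights by

$$\mathcal E=\sup_{t}\sup_{|\varphi|\le1}\mathbb E\big(\hat\pi_t(\varphi)-\pi_t(\varphi)\big)^2,\qquad I_t=\frac{\|W_t\|^2}{|W_t|^2},\qquad \mathcal I=\sup_t\mathbb E I_t .$$

Always $I_t\ge I_0=1/(NM)$.

The *walk* of the scheme moves from $q$ to $p$ with probability $\alpha_{pq}$. From its first step on, it is uniform within its current agent. Its agent therefore moves from $j$ to $i$ with probability $A_{ij}=\sum_{[q]=j}\alpha_{pq}$, where $[p]=i$. The matrix $A$ is doubly stochastic, and any such matrix on the graph is realized by $\alpha_{pq}=A_{[p][q]}/M$. Define

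$$\gamma_k=\max_j\|A^ke_j\|^2,\qquad \Gamma_\ell=\sum_{k=0}^{\ell-1}\gamma_k .$$

Thus $\gamma_k$ is the largest probability that two independent $A$-walks from one agent are together after $k$ steps. It is nonincreasing and lies in $[1/N,1]$. For $k\ge1$,

$$\|\alpha^ke_q\|^2\le\gamma_{k-1}/M.\tag{1}$$

Given a horizon $T$, put $h_T=1$ and $h_t=g_t\,fh_{t+1}$. Then $h_t(x)\le\kappa^2h_t(y)$ for all $x,y$. Step 3 of the algorithm gives, for bounded $u$,

$$\mathbb E[W_t^pu(\zeta_t^p)\mid\mathcal F_{t-1}]=\sum_q\alpha_{pq}W_{t-1}^q\,(g_{t-1}fu)(\zeta_{t-1}^q).\tag{2}$$

Our first lemma reduces the error to the weights. Its upper bound follows Whiteley et al. (2016).

**Lemma 2.1.** *We have $\mathcal E\asymp\mathcal I$. Moreover, for bounded $\varphi$ and $t\ge1$, both $\hat\pi_t(\varphi)$ and the updated estimate $\hat\pi_t(g_t\varphi)/\hat\pi_t(g_t)$ have mean squared error at least $\kappa^{-4}\operatorname{Var}_\nu(\varphi)\,\mathbb EI_t$.*

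*Proof.* Given $\mathcal F_{t-1}$, the weights $W_t$ are known and the particles are independent. Their laws $\lambda_p$ are mixtures of the measures $f(x,\cdot)$, as is their weighted average $\lambda$. Hence $\lambda_p\ge\lambda/\kappa$ and $\lambda\ge\nu/\kappa$, and

$$\mathbb E[\hat\pi_t(u)^2\mid\mathcal F_{t-1}]\ge\lambda(u)^2+\kappa^{-1}I_t\operatorname{Var}_\lambda(u)\ge\kappa^{-2}I_t\,\nu(u^2).$$

Take $u=\varphi-a$ or $u=g_t(\varphi-a)/\sup g_t$, where $a$ is the value being estimated. This proves the second claim. Choosing $\varphi=\log(g_0/g_0(x_0))/\log\kappa$ gives $\mathcal E\ge c\mathcal I$.

For the converse, let $|\varphi|\le1$, $\psi_T=\varphi$ and $\psi_t=f(h_{t+1}\psi_{t+1})/fh_{t+1}$. The Markov kernel in this recursion dominates $\kappa^{-2}$ times its value at $x_0$. So $\psi_t$ has oscillation at most $2(1-\kappa^{-2})^{T-t}$.

Put $a_t=\hat\pi_t(h_t\psi_t)/\hat\pi_t(h_t)$ and $a_{-1}=\pi_0(h_0\psi_0)/\pi_0(h_0)=\pi_T(\varphi)$. Then

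$$a_t-a_{t-1}=\hat\pi_t\big(h_t(\psi_t-a_{t-1})\big)/\hat\pi_t(h_t).$$

Given $\mathcal F_{t-1}$, the numerator is a sum of independent terms, with total mean zero by (2). Also, $a_{t-1}$ is an average of values of $\psi_t$. Hence $a_t-a_{t-1}$ has $L^2$ norm at most $2\kappa^2(1-\kappa^{-2})^{T-t}\sqrt{\mathcal I}$. Since $a_T=\hat\pi_T(\varphi)$, summing gives $\mathcal E\le4\kappa^8\mathcal I$. ∎

We now change variables. Let $w_{-1}=\pi_0(h_0)\mathbf 1$, and for $0\le t\le T$ let

$$w_t^p=W_t^ph_t(\zeta_t^p),\qquad \xi_t^p=\frac{h_t(\zeta_t^p)}{\mathbb E[h_t(\zeta_t^p)\mid\mathcal F_{t-1}]},\qquad m_t=\frac{\alpha w_{t-1}}{|w_{t-1}|}.$$

By (2),

$$w_t=\xi_t\odot\alpha w_{t-1}.\tag{3}$$

This is the DWM-A rule on a general graph. Given $\mathcal F_{t-1}$, the factors $\xi_t^p$ are independent, have mean one, and lie in $[\kappa^{-2},\kappa^2]$.

**Lemma 2.2.** *For every horizon $T$:*

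*(a) $\kappa^{-4}I_t\le\|m_t\|^2\le\kappa^4I_t$.*

*(b) $\mathbb E\log(|w_T|/|w_0|)\ge-\kappa^{10}\sum_{t=1}^T\mathbb EI_t$.*

*(c) There is a deterministic set of "active" times that contains at least one of any two consecutive times in $\{1,\dots,T\}$. At an active time, $\operatorname{Var}(\xi_t^p\mid\mathcal F_{t-1})\ge\sigma^2/(4\kappa^7)$ for every $p$.*

*Proof.* (a) The entry $m_t^p$ is proportional to $W_t^p\,\mathbb E[h_t(\zeta_t^p)\mid\mathcal F_{t-1}]$. These expectations differ by a factor of at most $\kappa^2$.

(b) The ratio $Z_t=|w_t|/|w_{t-1}|=\langle\xi_t,m_t\rangle$ is at least $\kappa^{-2}$. Its conditional mean is one and its conditional variance is at most $\kappa^4\|m_t\|^2$. The inequality used for DWM-A reads

$$\log z\ge1-1/z=(z-1)-(z-1)^2/z.$$

Apply it to $Z_t$, use (a), and sum over $t$.

(c) Write $\operatorname{sd}$ for standard deviation under $\nu$, and let $\delta_t=\operatorname{sd}(h_t)/\nu(h_t)$. Since $h_t\ge\kappa^{-2}\nu(h_t)$, we have $\operatorname{sd}(\log h_t)\le\kappa^2\delta_t$. Also,

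$$|fh_{t+1}-\nu(h_{t+1})|\le\kappa\delta_{t+1}\nu(h_{t+1}),\qquad fh_{t+1}\ge\nu(h_{t+1})/\kappa,$$

so $\operatorname{sd}(\log fh_{t+1})\le\kappa^2\delta_{t+1}$. The identity $\log g_t=\log h_t-\log fh_{t+1}$ now gives $\sigma\le\kappa^2(\delta_t+\delta_{t+1})$.

Call $t$ active if $\delta_t\ge\sigma/(2\kappa^2)$. The conditional law of $\zeta_t^p$ lies between $\nu/\kappa$ and $\kappa\nu$, so the conditional variance of $\xi_t^p$ is at least $\delta_t^2/\kappa^3$. ∎

Let $\chi_t$ be the indicator that $t$ is active. Set $\omega_t^p=(\xi_t^p-1)/\operatorname{Var}(\xi_t^p\mid\mathcal F_{t-1})$ at active times, and $\omega_t^p=0$ otherwise. These variables are conditionally centered, and $|\omega_t^p|\le\beta$ for a constant $\beta\ge1$ depending only on $\kappa$ and $\sigma$.

The lower bounds use the following construction. Fix $0\le s<s+\tau\le T$, condition on $\mathcal F_s$, and take a probability vector $z_s$. Evolve it with the factors produced by the filter, $z_t=\xi_t\odot\alpha z_{t-1}$, and put $Z=|z_{s+\tau}|$. Let $S=(S_s,\dots,S_{s+\tau})$ be an independent walk with initial law $z_s$. Let $\widetilde{\mathbb P}$ be the joint law of walk and particles, reweighted by $\prod_{t=s+1}^{s+\tau}\xi_t^{S_t}$.

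**Lemma 2.3.** *(a) Under $\widetilde{\mathbb P}$ the walk keeps its law, and keeps its transition probabilities given the past of the particles. Given $S$ and $\mathcal F_{t-1}$, the variables $\omega_t^p$ are independent with means $\chi_t\mathbf 1\{p=S_t\}$.*

*(b) The law of the particles under $\widetilde{\mathbb P}$ has density $Z$. For any index set $B$ determined by the particles, $\widetilde{\mathbb P}(S_{s+\tau}\in B)=\mathbb E\,z_{s+\tau}(B)$.*

*(c) For any event $\mathcal T$ determined by the particles, $\mathbb E\sqrt Z\le\mathbb P(\mathcal T)^{1/2}+\widetilde{\mathbb P}(\mathcal T^c)^{1/2}$.*

*Proof.* For a fixed path, the partial products form a mean-one martingale. In round $t$, the change of measure only multiplies the conditional law of particle $S_t$ by $\xi_t^{S_t}$. This gives (a), because $\mathbb E[\xi(\xi-1)]=\operatorname{Var}\xi$ when $\mathbb E\xi=1$. Expanding $z_{s+\tau}$ as a sum over paths gives (b). For (c), apply Cauchy–Schwarz separately on $\mathcal T$ and $\mathcal T^c$. ∎

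## 3. Speedup on General Networks

We first show that the filter gains from averaging over any period in which two walks meet fewer than a constant times $M$ times.

**Theorem 3.1.** *If an integer $\tau\ge0$ satisfies $\Gamma_\tau\le M/(16\kappa^8)$, then $\mathcal E\le C\gamma_\tau/M$.*

*Proof.* Consider one round, conditionally on the past, and drop its index. Put $Z=\langle\xi,m\rangle$ and $\mu=\xi\odot m/Z$. Then $\mu-m=\Delta/Z$, where

$$\Delta=\sum_pm^p(\xi^p-1)(e_p-m).$$

Let $B$ be a matrix whose columns have squared norm at most $\eta$. We have

$$\|B\mu\|^2-\|Bm\|^2=2\langle Bm,B\Delta\rangle+2\langle Bm,B\Delta\rangle\frac{1-Z}{Z}+\frac{\|B\Delta\|^2}{Z^2}.$$

The first term has mean zero. By independence, $\mathbb E\|B\Delta\|^2\le4\kappa^4\eta\|m\|^2$ and $\mathbb E(1-Z)^2\le\kappa^4\|m\|^2$. Since $\|Bm\|^2\le\eta$ and $Z\ge\kappa^{-2}$, Cauchy–Schwarz gives

$$\mathbb E\|B\mu\|^2\le\|Bm\|^2+8\kappa^8\eta\|m\|^2.\tag{4}$$

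Fix $t\le T$ and let $F_s=\|\alpha^{t-s}m_s\|^2$. Since $m_{s+1}=\alpha\mu_s$, inequalities (1) and (4) give, for $s<t$,

$$\mathbb EF_{s+1}\le\mathbb EF_s+\frac{8\kappa^8\gamma_{t-s-1}}{M}\,\mathbb E\|m_s\|^2 .$$

Start at $s_0=\max(0,t-\tau)$. If $s_0>0$, then $F_{s_0}=\|\alpha^{\tau+1}\mu_{s_0-1}\|^2\le\gamma_\tau/M$. If $s_0=0$, then $F_0=1/(NM)\le\gamma_\tau/M$.

Summing shows that $J=\max_{t\le T}\mathbb E\|m_t\|^2$ satisfies $J\le\gamma_\tau/M+J/2$. Lemmas 2.2(a) and 2.1 finish the proof. ∎

On the complete graph with uniform averaging, $\gamma_1=1/N$, and for large $M$ the theorem gives the full speedup. With no communication, $\gamma_k=1$ and it gives none.

For a converse between these extremes, call $A$ *homogeneous* if it is invariant under a transitive group of permutations of the agents. Every row and column of $A^k$ then has squared norm $\gamma_k$, and $\Gamma_\ell$ is exactly the expected number of meetings of two walks before time $\ell$.

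**Theorem 3.2.** *If $A$ is homogeneous, then for every integer $\ell\ge1$,*

$$\mathcal E\ge c\min\Big\{\frac1\ell,\ \frac{\Gamma_\ell}{NM^2}\Big\}.$$

*Proof.* Write $\Gamma=\Gamma_\ell$. Since $\mathcal I\ge1/(NM)$, we may assume $\Gamma\ge512\beta^2M$. Use Lemma 2.3 with $s=0$, $T=\tau=\ell$ and $z_0=w_0/|w_0|$, averaging over $\mathcal F_0$. Define

$$Y(i)=\sum_{k<\ell}\sum_q(A^k)_{i[q]}\,\omega_{\ell-k}^q,\qquad B=\{p:Y([p])\ge\Gamma/16\}.$$

Under $\mathbb P$ the summands are orthogonal, so $\mathbb EY(i)^2\le\beta^2M\Gamma$. The expected size of $B$ is therefore at most $256\beta^2NM^2/\Gamma$.

Under $\widetilde{\mathbb P}$ and given $S$, the variable $Y([S_\ell])$ has variance at most $\beta^2M\Gamma$ and mean

$$a(S)=\sum_{k<\ell}\chi_{\ell-k}(A^k)_{[S_\ell][S_{\ell-k}]}.$$

By Lemma 2.2(c) and the monotonicity of $\gamma_k$,

$$\widetilde{\mathbb E}\,a(S)=\sum_{k<\ell}\chi_{\ell-k}\gamma_k\ge(\Gamma-1)/2\ge\Gamma/4.$$

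Cauchy–Schwarz gives $(A^k)_{ij}\le\gamma_{\lfloor k/2\rfloor}$, so $a(S)\le2\Gamma$. Hence $a(S)\ge\Gamma/8$ with probability at least $1/16$. Chebyshev's inequality then gives $\widetilde{\mathbb P}(S_\ell\in B)\ge1/32$.

Let $\mu=W_\ell/|W_\ell|$. Since $h_\ell=1$, we have $z_\ell=Z\mu$, and so

$$\frac1{32}\le\mathbb E[Z\mu(B)]\le\mathbb E\mu(B)+\mathbb E(Z-1)_+\le\sqrt{256\beta^2NM^2\,\mathcal I/\Gamma}+\sqrt{\kappa^{10}\ell\,\mathcal I}.$$

The first term in the last bound comes from Cauchy–Schwarz. The second comes from Lemma 2.2(b) and Pinsker's inequality, $\mathbb E(Z-1)_+\le(-\tfrac12\mathbb E\log Z)^{1/2}$. One of the two terms is at least $1/64$, and Lemma 2.1 completes the proof. ∎

**Corollary 3.3.** *Consider a family of homogeneous matrices $A$. There is a fixed $M$ for which $\mathcal E=O(1/N)$ throughout the family if and only if $\Gamma_N$ is bounded.*

*Proof.* If $\Gamma_N$ is bounded, take $M\ge16\kappa^8\sup\Gamma_N$. Apply Theorem 3.1 with $\tau=N$, noting that $\gamma_N\le\Gamma_N/N$.

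Conversely, let $\ell=\lceil N/\sqrt{\Gamma_N}\rceil\le N$. Monotonicity gives $\Gamma_\ell\ge\ell\,\Gamma_N/N\ge\sqrt{\Gamma_N}$. Theorem 3.2 then gives $N\mathcal E\ge c\sqrt{\Gamma_N}/M^2$. ∎

Sufficiency does not use homogeneity. For example, if $A$ has norm $\lambda<1$ on vectors of sum zero, then $\gamma_k\le1/N+\lambda^{2k}$. So any fixed spectral gap, however small, gives linear speedup with a constant number of particles per agent.

## 4. Saturation of Local Exchange

Theorem 3.2 still allows the error to tend to zero slowly. To exclude this, we bound the total weight from above and compare with Lemma 2.2(b). Partition the particles into blocks, and let $\Phi(w)=\sum_B\sqrt{w(B)}$.

**Lemma 4.1.** *Suppose that $\mathbb E[\Phi(z_{s+\tau})\mid\mathcal F_s]\le1/2$ for every horizon $T$, every $0\le s\le T-\tau$, and every probability vector $z_s$ supported on one block. Then $\mathcal I\ge\kappa^{-10}/\tau$.*

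*Proof.* Split $w_s$ into its restrictions to the blocks. Recursion (3) is linear and $\Phi$ is subadditive, so $\mathbb E[\Phi(w_{s+\tau})\mid\mathcal F_s]\le\Phi(w_s)/2$.

Since $\sqrt{|w|}\le\Phi(w)\le\sqrt{NM|w|}$, the horizon $T=j\tau$ gives $\mathbb E\sqrt{|w_T|/|w_0|}\le2^{-j}\sqrt{NM}$. By Jensen's inequality and Lemma 2.2(b),

$$\kappa^{10}\sum_{t=1}^{j\tau}\mathbb EI_t\ge2j\log2-\log(NM).\tag{5}$$

Divide by $j\tau$ and let $j\to\infty$. ∎

### The ring

In the *local exchange filter*, each agent on a ring hands $\theta$ of its weighted particles to the next agent, where $1\le\theta\le M-1$. It then samples from the $M$ particles it holds. Thus $\alpha_{pq}=1/M$ if agent $[p]$ holds $q$ after the exchange, and $\alpha_{pq}=0$ otherwise. This is Algorithm 1 of Heine and Whiteley (2017).

**Theorem 4.2.** *For all $N$, $M$ and $\theta$, the local exchange filter satisfies*

$$\mathcal E\asymp\frac1{M\min\{N,\theta,M-\theta\}} .$$

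*Proof.* Put $K=\min(\theta,M-\theta)$ and $\rho=\theta/M$, so that $K/(2M)\le\rho(1-\rho)\le K/M$. The $A$-walk advances with probability $\rho$ and otherwise stays put.

*Upper bound.* For $k\ge1$, Fourier expansion gives

$$\gamma_k=\frac1N\sum_{-N/2<j\le N/2}\Big(1-4\rho(1-\rho)\sin^2\frac{\pi j}N\Big)^k\le\frac1N+\sqrt{\frac M{Kk}}.\tag{6}$$

Here we used $|\sin(\pi j/N)|\ge2|j|/N$ and $\sum_{j\ne0}e^{-yj^2}\le\sqrt{\pi/y}$.

Let $K'=\min(N,K)$ and $\tau=\lfloor aMK'\rfloor$, for a small constant $a$. Then $\Gamma_\tau\le1+3\sqrt a\,M$. Once $M$ exceeds a constant, Theorem 3.1 applies and $\gamma_\tau\le C/K'$. For smaller $M$, the number $K'$ is bounded and $\tau=0$ suffices.

*Lower bound.* Since $\mathcal I\ge1/(NM)$, it remains to prove $\mathcal I\ge c/(MK)$. Let $\lambda$ be a large even integer, and set

$$b=\lambda K,\qquad \tau=\lambda^2MK.$$

If $N<b$, the bound $1/(NM)$ suffices. Otherwise, partition the ring into arcs of between $b$ and $2b$ agents. We check the hypothesis of Lemma 4.1 for these blocks.

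Let $z_s$ be supported on an arc containing agent $i$. For $k\ge1$, the circular distance from $[S_{s+k}]$ to $i+\rho k$ is at most $3b+|U_{k-1}|$, where $U$ is a centered binomial walk. As $\rho(1-\rho)\tau\le b^2$, we have $\mathbb EU_\tau^4\le4b^4$. Doob's inequality gives

$$\mathbb P\Big(\max_{k\le\tau}|U_k|\ge ub\Big)\le4u^{-4}.\tag{7}$$

Consider the tube of pairs $(t,p)$ with $s<t\le s+\tau$ and $[p]$ within distance $(\sqrt\lambda+3)b$ of $i+\rho(t-s)$. It contains at most $9\sqrt\lambda\,bM\tau=9\tau^2/\sqrt\lambda$ pairs. Let $X$ be the sum of $\omega_t^p$ over the tube.

Under $\mathbb P$, the sum $X$ has mean zero. Under $\widetilde{\mathbb P}$, given a path that stays in the tube, it has mean at least $\tau/2$. In both cases its variance is at most $9\beta^2\tau^2/\sqrt\lambda$. By (7), the path leaves the tube with probability at most $4/\lambda^2$. Chebyshev's inequality and Lemma 2.3(c), with $\mathcal T=\{X\ge\tau/4\}$, give

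$$\mathbb E\sqrt Z\le C\lambda^{-1/4}.$$

For each integer $j\ge0$, at most four arcs have distance from $i+\rho\tau$ in $[jb,(j+1)b)$. For such an arc $B$ with $j\ge4$, Lemma 2.3(b) and (7) give $\mathbb E\sqrt{z_{s+\tau}(B)}\le2(j-3)^{-2}$. Every arc also satisfies $z_{s+\tau}(B)\le Z$. Therefore

$$\mathbb E\,\Phi(z_{s+\tau})\le C\sum_{j\ge1}\min\{\lambda^{-1/4},j^{-2}\}.$$

This is below $1/2$ for a value of $\lambda$ depending only on $\kappa$ and $\sigma$. Lemmas 4.1 and 2.1 finish the proof. ∎

For $\theta\le M/2$, the speedup is thus of order $\min(N,\theta)$. **The number of useful agents has the order of the number of particles sent over one link.** At best, with $\theta$ near $M/2$, the error stops falling at order $M^{-2}$. At worst, with $\theta=1$, the whole ring beats a single agent by only a constant factor. By (5), this limit is already felt within $O(MK\log(NM))$ rounds.

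In particular, for fixed $M$ there is no time-uniform convergence at any rate. By Lemma 2.1, this holds for the prediction and updated estimates alike, and for every bounded test function that is not $\nu$-almost surely constant.

The theorem also decides the Míguez–Vázquez hypothesis for this filter. As stated in condition (3) of Heine and Whiteley (2017), it requires the largest normalized agent weight to have $q$-th moment $O(N^{\epsilon-q})$, uniformly in time, for some $q\ge4$ and $\epsilon<1$. That weight is at least $MI_t$, and $M\mathcal I\ge c/K$ for every $N$. So the hypothesis fails for every model satisfying our assumptions.

### Networks in the plane

In two dimensions the tube is too large for a plain sum to detect the walk. We use a multilinear statistic instead. The argument needs only the following property. Here $\alpha$ may also change from round to round on a schedule fixed in advance, which affects none of Lemmas 2.1–2.3 and 4.1.

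**Definition 4.3.** Let $v(t)=t$ or $v(t)=t\log(et)$. A scheme is *$v$-confined*, with constant $\Lambda\ge1$, if balls of radius $r\ge1$ contain at most $\Lambda r^2$ agents, and for all integers $t,u\ge1$ there is a radius $r(t,u)\le t$ such that:

1. every ball of that radius contains at most $\Lambda u\,v(t)$ agents;
2. from any starting time and particle, the walk stays within distance $r(t,u)$ for $t$ steps with probability at least $1-e^{-u}$.

**Theorem 4.4.** *Whatever the number of agents, a $v$-confined scheme has $\mathcal E\ge e^{-CM}$ if $v(t)=t$, and $\mathcal E\ge\exp(-e^{CM})$ if $v(t)=t\log(et)$.*

*Proof.* Take a large constant $C_0\ge128\Lambda\beta^2$. Let $\ell$ be the least integer with

$$H:=\sum_{j=1}^\ell\frac1{v(j)}\ge C_0M,$$

and put $x=\log\ell$. Since $H\le1+x$, we have $x\ge C_0M-1\ge M$. Below, $o(1)$ refers to $C_0\to\infty$, uniformly in $M$ and $N$. Set

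$$k=\lceil5\log_2x\rceil,\qquad L=\lceil14x\rceil,\qquad\Theta=2\ell^6,\qquad\tau=2\Theta L,\qquad\Sigma=\frac\Theta2\Big(\frac H8\Big)^k .$$

We apply Lemma 4.1 with single particles as blocks. Let $\mathcal B$ be the set of particles within distance $r(\tau,L)$ of the starting particle. Its size is at most $\Lambda ML\,v(\tau)\le Cx^4\Theta$.

Define $Q_j(p,q)=\mathbf 1\{d(p,q)\le r(j,1)\}/v(j)$, and recursively

$$Y_t^0(p)=1,\qquad Y_t^i(p)=\sum_{j=1}^\ell\sum_qQ_j(p,q)\,\omega_{t-j}^q\,Y_{t-j}^{i-1}(q).$$

Divide the $\tau$ rounds into $L$ windows of length $2\Theta$. For one window, let

$$X=\sum_t\sum_{p\in\mathcal B}\omega_t^p\,Y_t^k(p),$$

with $t$ ranging over its second half. Since $k\ell\le\Theta$, only variables $\omega$ from this window appear. In Steps 1–3 we condition on the history of the particles and the walk before the window.

*Step 1: $X$ is small under $\mathbb P$.* Each $Y_t^i(p)$ is $\mathcal F_{t-1}$-measurable, so the terms in each sum are orthogonal. Moreover,

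$$\beta^2\sum_{j,q}Q_j(p,q)^2\le\beta^2\Lambda MH\le H^2/128.$$

Induction gives $\mathbb E\,Y_t^i(p)^2\le(H^2/128)^i$. Hence

$$\mathbb EX^2\le Cx^42^{-k}\Sigma^2=o(\Sigma^2).\tag{8}$$

*Step 2: given $S$, the variance under $\widetilde{\mathbb P}$ is small.* Call the term $(t,p)$ *far* if $d(p,S_t)>2k\ell$. A far term involves no variable on the path. The sum of the far terms therefore has mean zero and obeys (8).

At each time there are at most $4\Lambda Mk^2\ell^2$ other terms. To bound one, split each $\omega_{t-j}^q$ in the recursion into its conditional mean and a centered part. Each of the two resulting sums has $L^2$ norm at most $H$ times the largest $L^2$ norm at level $i-1$. For the centered sum this follows as in Step 1. For the other it follows from the triangle inequality, because only $q=S_{t-j}$ contributes. So every term of $X$ has norm at most $\beta(2H)^k$.

The term $(t,p)$ is a fixed linear combination of products of variables $\omega$ at distinct times in $[t-k\ell,t]$. By Lemma 2.3(a), its mean given $S$ and $\mathcal F_{t-k\ell-1}$ depends on $S$ alone. Terms more than $k\ell$ rounds apart are thus uncorrelated given $S$. The sum of the terms that are not far has variance at most

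$$\Theta(2k\ell+1)(4\Lambda Mk^2\ell^2)^2\beta^2(2H)^{2k}\le\frac{x^{C}}{\ell}\,\Sigma^2=o(\Sigma^2).$$

*Step 3: the mean under $\widetilde{\mathbb P}$ is large.* If the path stays in $\mathcal B$ during the window, the mean of $X$ given $S$ is $\sum_ta_t$, where

$$a_t=\chi_t\sum_{t=t_0>\dots>t_k}\ \prod_{i=1}^k\chi_{t_i}\,Q_{t_{i-1}-t_i}(S_{t_{i-1}},S_{t_i})$$

and all gaps $t_{i-1}-t_i$ are at most $\ell$. Clearly $0\le a_t\le H^k$.

Given the path up to $t_i$, the $i$-th factor $Q$ is nonzero with probability at least $1-e^{-1}>1/2$. Also, Lemma 2.2(c) gives $\sum_{j\le\ell}\chi_{t'-j}/v(j)\ge(H-1)/2\ge H/4$ at each time $t'$ involved. Consequently $\bar a_t:=\widetilde{\mathbb E}[a_t\mid S_{\le t-k\ell}]$ is at least $\chi_t(H/8)^k$, and $\sum_t\bar a_t\ge\Sigma$.

The differences $a_t-\bar a_t$ are orthogonal when more than $k\ell$ rounds apart. Their sum therefore has second moment at most $\Theta(2k\ell+1)H^{2k}=o(\Sigma^2)$.

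*Step 4: a majority vote.* For large $C_0$, Chebyshev's inequality gives, in each window and conditionally on the earlier history,

$$\mathbb P(X\ge\Sigma/2)\le\tfrac1{100},\qquad\widetilde{\mathbb P}\big(X<\Sigma/2,\ S\text{ stays in }\mathcal B\text{ during the window}\big)\le\tfrac1{100}.$$

Let $\mathcal T$ be the event that $X\ge\Sigma/2$ in at least half of the windows. A union bound over sets of windows gives $\mathbb P(\mathcal T)\le2^L100^{-L/2}\le e^{-L}$. The walk leaves $\mathcal B$ with probability at most $e^{-L}$, so likewise $\widetilde{\mathbb P}(\mathcal T^c)\le2e^{-L}$. By Lemma 2.3(c), $\mathbb E\sqrt Z\le3\ell^{-7}$.

The vector $z_{s+\tau}$ has at most $\Lambda M\tau^2$ nonzero entries. Hence

$$\mathbb E\,\Phi(z_{s+\tau})\le3\sqrt{\Lambda M}\,\tau\,\ell^{-7}=o(1).$$

Fix $C_0$ so that this is at most $1/2$ and $\tau\le\ell^7$. Lemmas 4.1 and 2.1 give $\mathcal E\ge c\ell^{-7}$.

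Finally, minimality of $\ell$ implies $\int_1^\ell dt/v(t)\le C_0M$. This gives $\log\ell\le C_0M$ in the first case and $\log\ell\le e^{C_0M}$ in the second. ∎

## 5. Case Study: Rings and Grids

We now apply the results to common architectures. The *$D$-dimensional grid* is the torus $\mathbb Z_n^D$, with $N=n^D$. Its $A$-walk stays put with probability $1/2$ and otherwise takes a uniformly chosen coordinate step.

**Corollary 5.1.**

*(a) On the grid with $D\ge3$, we have $\mathcal E\asymp1/(NM)$ once $M$ exceeds a constant.*

*(b) On the grid with $D=2$,*

$$c\Big(\frac1{NM}+e^{-CM}\Big)\le\mathcal E\le C\Big(\frac1{NM}+e^{-cM}\Big).$$

*(c) On a ring, every schedule of matrices $\alpha$ fixed in advance has $\mathcal E\ge e^{-CM}$.*

*(d) If balls of radius $r\ge1$ contain at most $\Lambda r^2$ agents and $A$ is symmetric, then $\mathcal E\ge\exp(-e^{CM})$.*

*Proof.* On the grid, $A$ has eigenvalues $1-\frac1D\sum_{i=1}^D\sin^2(\pi j_i/n)\in[0,1]$. The estimate used in (6) gives $\gamma_k\le C(1/N+k^{-D/2})$ for $k\ge1$. For $D\ge3$, the sum $\Gamma_N$ is bounded, and Theorem 3.1 with $\tau=N$ gives (a).

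For $D=2$, take $\tau=\min(N,\lfloor e^{aM}\rfloor)$ with $a$ small. Then $\Gamma_\tau\le C(1+aM)$, so Theorem 3.1 gives the upper bound in (b) for large $M$. For bounded $M$ that bound is trivial.

The remaining claims follow from Theorem 4.4 once confinement is checked.

For (b), after the first step each coordinate of the displacement is a martingale with increments in $[-1,1]$. Hoeffding's maximal inequality permits $r(t,u)=\min(t,7\sqrt{ut})$, with $v(t)=t$.

For (c), take $r(t,u)=t$ and $v(t)=t$.

For (d), we use the bound of Carne (1985): a symmetric stochastic matrix supported on the edges and loops of a graph satisfies $(A^k)_{ij}\le2\exp(-d(i,j)^2/2k)$ for $k\ge1$. A union bound over $t$ times and $\Lambda t^2$ agents permits

$$r(t,u)=\min\Big\{t,\ 1+\sqrt{2t\big(u+\log(2\Lambda t^3)\big)}\Big\}.$$

This gives confinement with $v(t)=t\log(et)$ and a larger constant. ∎

Part (d) covers symmetric averaging on any network placed in the plane with bounded density of agents and bounded link lengths. Table 1 collects the sharp cases.

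**Table 1.** Requirements for an $N$-fold speedup at all times.

| Network | Necessary and sufficient, up to constants | Error for large fixed $M$ as $N\to\infty$ |
|---|---|---|
| Ring, local exchange | $\min(\theta,M-\theta)\gtrsim N$ | bounded away from zero |
| Planar grid | $M\gtrsim\log N$ | bounded away from zero |
| Grid with $D\ge3$, or fixed spectral gap | $M\gtrsim1$ | of order $1/N$ |

## 6. Conclusions and Future Work

We rewrote the distributed particle filter as multiplicative updating followed by arithmetic averaging, and analyzed it through its total weight. Local exchange has speedup of order $\min\{N,\theta,M-\theta\}$, so it does not converge uniformly in time when $M$ is fixed. On homogeneous networks, linear speedup with bounded $M$ is equivalent to a bounded expected number of meetings between two walks in $N$ steps.

Several questions remain. Our lower bounds concern Algorithm 1 with communication fixed in advance. They do not cover rules that adapt to the weights, or estimators that discard old weights. The two exponents in Corollary 5.1(b) agree only up to a constant factor, and we do not know whether the double exponential in part (d) is needed. It would also be useful to relax the strong mixing assumption.
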